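# Harmonic averaging and the existence of optimal sets for monotone costs in nonlocal conduction ($n\ge3$, $s>1/2$)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the layout of two conductors in a nonlocal diffusion model with a fixed horizon and harmonic averaging of conductivities. We assume that the dimension is at least three, and that the kernel has fractional order $s\in(1/2,1)$ and is strictly subharmonic inside the horizon. Fix a finite-dimensional space of piecewise $H^{1/2}$ loads and finitely many eigenvalues. We prove that every fine mixture of the two materials can be replaced by a set which uses less of the good conductor, increases none of these compliances, and decreases none of these eigenvalues. Consequently, every lower semicontinuous cost that is monotone in these quantities admits an optimal set, at every contrast and without regularization. For geometric and arithmetic averaging the statement fails in three dimensions, at low contrast and small horizon.

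**Keywords:** optimal design · nonlocal diffusion · multiple loads · eigenvalue optimization

**MSC classification:** 49J21, 49J30, 49Q10, 35R11

## 1. Introduction

In a nonlocal model of diffusion, two points exchange heat whenever their distance is smaller than a horizon $\delta$. Such models are well established, notably in peridynamics [Du19]. They carry a length of their own, and one may hope that it suppresses the infinitely fine structures which make local design problems ill-posed.

For the local conduction equation, an optimal layout of two materials usually does not exist [Mur77, All02], although it does in special configurations [GIV26]. One therefore admits composites, or restricts the designs by a perimeter term [AB93] or a filter [BS03]. The situation is better when the unknown is the domain of a Dirichlet problem. There, the theorem of Buttazzo and Dal Maso [BDM93] gives an optimal set for every monotone lower semicontinuous cost; see [FRS18] for a fractional version. This fails for two local conductors.

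Nonlocal control in the coefficients goes back to Andrés and Muñoz [AM15], who gave each bond the arithmetic mean of the conductivities at its ends. Evgrafov and Bellido used the geometric mean in [EB19] and proved existence for the nonlocal SIMP model with exponents up to two. In [EB21] they developed a nonlocal Kelvin principle, for which the harmonic mean is the natural choice. More recent work treats discretization [MSS24] and free-material optimization [Evg26]. The existence theorems in these papers allow intermediate conductivities, and do not produce a layout of the two given materials.

In this work we show that the harmonic rule of [EB21] yields a theorem of Buttazzo–Dal Maso type for two conductors. We assume $n\ge3$, the kernel condition (K) below, which includes $s>1/2$, and mild regularity of the loads. We prove that every lower semicontinuous cost which increases with the volume and with a finite compliance matrix, and decreases with finitely many eigenvalues, is minimized by a set (Theorems 6.2 and 6.3). Examples are worst-case compliance, minimal volume under several compliance constraints, and maximization of any eigenvalue. The averaging rule matters: in three dimensions, at low contrast and small horizon, the statement is false for the geometric and arithmetic means (Theorem 7.2).

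The proof inserts small balls of the poor conductor into a mixture. An explicit inequality shows that, once first order effects are compensated, this helps all loads at once, except those whose states are very flat. Flat states are handled by first order variations and the subharmonicity of the kernel.

Several tools are borrowed. Small inclusions are familiar from topological derivatives [SZ99], and second order effects yield bang-bang properties in bilinear control [MNP22, MP21]. We also use the ground state substitution [FS08], and blow-up combined with a Liouville theorem as in [Ser15].

The paper is organized as follows. Section 2 states the model and its relaxation, and Section 3 proves the inequality for a ball. Sections 4 and 5 study states near a point of mixing. Section 6 contains the existence theorems, and Section 7 the counterexample.

## 2. Two-material nonlocal diffusion and the associated relaxed designs

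Let $\Omega\subset\mathbb R^n$, $n\ge3$, be a bounded Lipschitz domain. We write $z=x-y$ and $\mathsf dv(x,y)=v(x)-v(y)$. Unless indicated otherwise, kernels are evaluated at $z$ and double integrals extend over $\mathbb R^n\times\mathbb R^n$. The nonlocal gradient is $\mathcal G_\delta v=\omega_\delta\,\mathsf dv$. Put $K=\omega_\delta^2$ and $K_0(z)=|z|^{-n-2s}$. Our standing assumption is:

**(K)** $1/2<s<1$ and $K(z)=\psi(|z|)K_0(z)$, where $\psi\in C^{2,1}([0,\infty))$ is positive on $[0,\delta)$ and zero on $[\delta,\infty)$. Moreover, $\Delta K>0$ for $0<|z|<\delta$.

Differentiation shows that $\psi(r)=(1-r^2/\delta^2)_+^l$, $l\ge3$, is an example. Constant factors play no role, so we take $\psi(0)=1$. Note that $|\nabla^iK|\le C|z|^{-n-2s-i}$ for $i\le3$.

Let $[v]^2=\iint|\mathsf dv|^2K_0$, and let $\dot H^s\subset L^{2n/(n-2s)}$ be the completion of $C_c^\infty(\mathbb R^n)$ in this norm. The state space $\mathbb U$ consists of the functions in $H^s(\mathbb R^n)$ that vanish outside $\Omega$. It embeds compactly in $L^2(\Omega)$, and $[v]$, $\|\mathcal G_\delta v\|_{L^2}$ and $\|v\|_{H^s}$ are equivalent norms on it.

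The materials have conductivities $0<\alpha<\beta$. A bond joining different materials has conductivity $\mu\in(\alpha,\beta)$. In Sections 3–6 we assume
$$\alpha<\mu\le\frac{2\alpha\beta}{\alpha+\beta},\tag{H}$$
where equality is harmonic averaging. Define
$$c=\alpha+\beta-2\mu,\qquad k(t,t')=\alpha+(\mu-\alpha)(t+t')+ctt',\qquad p(t)=\mu-\alpha+ct .$$
For arguments in $[0,1]$ we have $\alpha\le k\le\beta$, and $p$ is bounded below by a positive constant. Condition (H) implies $c>0$.

Let $\Theta$ be the set of measurable $\theta:\mathbb R^n\to[0,1]$ equal to $1$ outside $\Omega$. Put
$$\ddot\kappa_\theta(x,y)=k(\theta(x),\theta(y)),\qquad a_\theta(u,v)=\iint\ddot\kappa_\theta\,\mathsf du\,\mathsf dv\,K .$$
A measurable set $E\subset\Omega$, filled with the good conductor, is identified with the design equal to $1_E$ in $\Omega$.

The state $u=\mathcal T_\theta f\in\mathbb U$ of a load $f\in L^2(\Omega)$ solves $a_\theta(u,v)=(f,v)$ for all $v\in\mathbb U$. The Dirichlet and Kelvin principles [EB21] express its compliance as
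$$C_\theta(f)=(f,\mathcal T_\theta f)=\max_{v\in\mathbb U}\,\{2(f,v)-a_\theta(v,v)\}=\min_{\mathcal D_\delta\ddot q=f}\iint\ddot\kappa_\theta^{-1}\ddot q^{\,2},\tag{2.1}$$
where $\mathcal D_\delta=-\mathcal G_\delta^*$. The operator $\mathcal T_\theta$ is compact, self-adjoint and positive. The reciprocals of its eigenvalues are denoted by $\lambda_1(\theta)\le\lambda_2(\theta)\le\cdots$. With a state we associate the integrable function
$$\Phi_u(x)=\int p(\theta(y))\,|\mathsf du|^2K\,dy .$$

We call $f\in L^2(\Omega)$ *admissible* if $f\in H^{1/2}_{\rm loc}(\Omega')$ for some open $\Omega'\subset\Omega$ of full measure. Piecewise smooth loads and eigenfunctions are admissible.

**Proposition 2.1.** *The following hold for every $\mu\in(\alpha,\beta)$.*

1. *$\Theta$ is weak$^*$ sequentially compact, and sets are dense in it. If $\theta_j\overset{*}{\rightharpoonup}\theta$, then $\mathcal T_{\theta_j}\to\mathcal T_\theta$ in the operator norm of $L^2(\Omega)$.*
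2. *Let $\theta,\theta+h\in\Theta$, $u=\mathcal T_\theta f$ and $\bar p=p(\theta+h/2)$. For every $v\in\mathbb U$,*
$$\begin{aligned}C_{\theta+h}(f)-C_\theta(f)\ge{}&-2\int h\Phi_u-c\iint h(x)h(y)|\mathsf du|^2K\\&-4\iint h(x)\bar p(y)\,\mathsf du\,\mathsf dv\,K-a_{\theta+h}(v,v).\end{aligned}\tag{2.2}$$
*Equality holds for $v=\mathcal T_{\theta+h}f-u$, which satisfies*
$$a_{\theta+h}(v,v')=-2\iint h(x)\bar p(y)\,\mathsf du\,\mathsf dv'\,K\qquad\forall v'\in\mathbb U.\tag{2.3}$$

*Proof.* 1. Compactness and density are classical. The products $\theta_j(x)\theta_j(y)$ converge weakly$^*$ [EB19, Lemma 5], and weak$^*$ convergence of bond conductivities implies convergence of the states in $\mathbb U$ for each fixed load [EB19, Theorem 3]. The operators are uniformly bounded from $\mathbb U'$ to $\mathbb U$, and $L^2(\Omega)$ embeds compactly in $\mathbb U'$. Norm convergence follows.

2. Use $\ddot\kappa_{\theta+h}-\ddot\kappa_\theta=h(x)\bar p(y)+h(y)\bar p(x)$, and insert $u+v$ in the maximum in (2.1). ∎

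Thus $\Theta$ describes exactly the limits of two-material layouts at the given horizon.

## 3. Spherical inclusions and an estimate for the exterior problem

Let $Lv(x)=\mathrm{p.v.}\int\mathsf dv\,K_0\,dy$. Its Fourier multiplier is
$$m(\xi)=\int(1-\cos\xi\cdot z)K_0\,dz=A|\xi|^{2s},\qquad A>0 .$$
Convolutions with $\mathrm{p.v.}\,z_1K_0$ and with $z_1^2K_0$ have the multipliers $-i\partial_1m$ and $\partial_1^2m$.

Let $B$ be the unit ball and $O$ its exterior. For $X\in\{B,O\}$ put
$$\ell_X(v)=\iint_{X\times X}z_1\,\mathsf dv\,K_0,\qquad I_X(v)=\iint_{X\times X}|\mathsf dv|^2K_0,\qquad G=\iint_{B\times B}z_1^2K_0 .$$
The Cauchy–Schwarz inequality gives $\ell_B^2\le GI_B$. The key fact is that the exterior satisfies a strictly better bound.

**Proposition 3.1.** *For all $v\in C_c^\infty(\mathbb R^n)$,*
$$\ell_O(v)^2\le\varkappa\,G\,I_O(v),\qquad\varkappa=\frac{2s(n+2-2s)}{(n+2s-2)^2}<1 .$$

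*Proof.* The denominator of $\varkappa$ minus its numerator increases with $n$, and equals $(2s-1)(4s-1)$ for $n=3$. Hence $\varkappa<1$.

Let $g(x)=\mathrm{p.v.}\int_Bz_1K_0\,dy$. Since $z_1K_0$ is odd, symmetrization gives
$$\ell_O(v)=-2\int_Ogv,\qquad G=2\int_Bgx_1 .$$
Here and below, symmetrization is justified by first removing $|z|<\epsilon$. The inner integrals are then dominated near $\partial B$ by the integrable function $C\operatorname{dist}(x,\partial B)^{1-2s}$.

Consider the classical dipole field
$$\Psi(x)=x_1\min\{1,|x|^{-n}\}=-n\,\partial_1(-\Delta)^{-1}1_B .$$
Comparing multipliers gives $L\Psi=\frac n{2s}g$. With $J=A\int|\xi|^{2s-2}|\widehat{1_B}|^2$, Plancherel's theorem gives $2\int g\Psi=4sJ$ and $G=\frac{2s}{n}(n+2s-2)J$. Therefore
$$2\int_Og\Psi=\frac{n+2-2s}{n+2s-2}\,G.\tag{3.1}$$

For $r=|x|>1$ write $g(x)=g_0(r)x_1/r$, where $g_0>0$, and put $\nu(r)=\int_BK_0\,dy$. Then
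$$L_O\Psi(x):=\mathrm{p.v.}\int_O\mathsf d\Psi\,K_0\,dy=\Big(\frac n{2s}-1\Big)g(x)+(r-r^{1-n})\nu(r)\frac{x_1}r .$$

We compare $g_0$ and $\nu$ in polar coordinates centred at $x$. A ray at angle $\phi$ to $-x$ which meets $B$ does so in an interval $(\rho_-,\rho_+)$, with $\rho_-\rho_+=r^2-1$ and $\rho_-+\rho_+=2r\cos\phi$. With $q=\rho_-/\rho_+$, the ratio of its contributions to $g_0$ and to $\nu$ is
$$\frac{\cos\phi\int_{\rho_-}^{\rho_+}\rho^{-2s}d\rho}{\int_{\rho_-}^{\rho_+}\rho^{-1-2s}d\rho}
=\frac{s\,(r-r^{-1})}{2s-1}\cdot\frac{(1+q)(1-q^{2s-1})}{1-q^{2s}} .$$
The last factor is at most one, because $q\le q^{2s-1}$. Thus $(r-r^{1-n})\nu\ge\frac{2s-1}sg_0$, and
$$\Psi L_O\Psi\ge\frac{n+2s-2}{2s}\,g\Psi\ge0\quad\text{in }O.\tag{3.2}$$

Removing the part of $v$ that is even in $x_1$ preserves $\ell_O$ and does not increase $I_O$. We may therefore write $v=\Psi\zeta$ on $O$, with $\zeta$ Lipschitz, of bounded support, and even in $x_1$. We have
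$$|\mathsf dv|^2=\mathsf d\Psi\,\mathsf d(\Psi\zeta^2)+\Psi(x)\Psi(y)|\mathsf d\zeta|^2 .$$
The last term has nonnegative integral against $K_0$ over $O\times O$. Indeed, $K_0(x-y)\ge K_0(x-\bar y)$ for $x_1,y_1>0$, where $\bar y$ is the reflection of $y$ in $\{y_1=0\}$. By (3.2),
$$I_O(v)\ge2\int_O\zeta^2\Psi L_O\Psi\ge\frac{n+2s-2}{2s}\cdot2\int_Og\Psi\zeta^2 .$$
Finally, $\ell_O(v)^2\le(2\int_Og\Psi)(2\int_Og\Psi\zeta^2)$, and (3.1) completes the proof. ∎

Now place a ball of the poor conductor in a uniform mixture $t\in(0,1)$ which carries a uniform gradient $e$. With $h=-t1_B$, the last three terms of (2.2) lead us to define
$$\mathcal L_t(e,v)=\iint h(x)\,p\big(t+\tfrac12h(y)\big)(e\cdot z)\,\mathsf dv\,K_0,$$
$$\mathcal W_t(e,v)=ct^2G|e|^2+4\mathcal L_t(e,v)+\iint k\big(t+h(x),t+h(y)\big)|\mathsf dv|^2K_0 .$$
Since $2s>1$, the functional $\mathcal L_t(e,\cdot)$ is bounded on $\dot H^s$.

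**Proposition 3.2.** *For each $t\in(0,1)$ there is $\gamma(t)>0$ such that $\mathcal W_t(e,v)\ge\gamma(t)|e|^2$ for all $e\in\mathbb R^n$ and $v\in\dot H^s$.*

*Proof.* We may take $e=(1,0,\dots,0)$ and $v\in C_c^\infty$. Let $k_0=\alpha$, $k_1=k(0,t)$ and $k_2=k(t,t)$, so that $ct^2=k_0+k_2-2k_1$. Since $\iint z_1\,\mathsf dv\,K_0=0$, we have
$$4\mathcal L_t=2(k_0-k_1)\ell_B+2(k_2-k_1)\ell_O .$$
The last term of $\mathcal W_t$ is at least $k_0I_B+k_2I_O$. Completing squares and using Proposition 3.1, we obtain
$$\begin{aligned}\frac{\mathcal W_t}G&\ge k_0+k_2-2k_1-\frac{(k_1-k_0)^2}{k_0}-\varkappa\frac{(k_2-k_1)^2}{k_2}\\
&=\frac{k_1}{k_0k_2}\big[2k_0k_2-k_1(k_0+k_2)\big]+(1-\varkappa)\frac{(k_2-k_1)^2}{k_2}.\end{aligned}$$
The last term is positive. The square bracket equals
$$t^2\big[\alpha c-2(\mu-\alpha)^2-(\mu-\alpha)ct\big].$$
The second factor decreases in $t$. At $t=1$ it equals $2\alpha\beta-\mu(\alpha+\beta)$, which is nonnegative precisely when (H) holds. ∎

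## 4. Blow-up at a point of mixing and a doubling estimate

Fix $\theta\in\Theta$ and a finite-dimensional space $Y$ of admissible loads. Write $u_f=\mathcal T_\theta f$ and $S=\{0<\theta<1\}$. Let $\langle v\rangle_r$ be the mean of $v$ over $B_r(x_0)$, and put
$$\operatorname{osc}(v,r)=\big\langle|v-\langle v\rangle_r|^2\big\rangle_r^{1/2}.$$

We call $x_0\in S$ *regular* if, for all $f\in Y$, it is a Lebesgue point of $\theta$, $u_f$ and $\Phi_{u_f}$, and $\langle|f-f(x_0)|^2\rangle_r=o(r)$. Almost every point of $S$ is regular. Indeed, only finitely many functions need to be checked, and $|f(y)-f(x_0)|^2|y-x_0|^{-n-1}$ is integrable near almost every $x_0$. The set $S$ has density one at each regular point.

We place a regular point at the origin, put $\theta_0=\theta(0)$, and fix exponents
$$1<\sigma_1<2s,\qquad 1+s<\sigma_2<\min\{2,\,2s+\tfrac12\}.$$
For $\sigma\in\{\sigma_1,\sigma_2\}$, a *$\sigma$-sequence* is a sequence
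$$w_j(x)=\frac{u_{f_j}(r_jx)-\bar u_j}{\epsilon_j},$$
where $f_j$ is bounded in $Y$, $r_j\to0$, $\epsilon_j\ge r_j^\sigma$, the $\bar u_j$ are constants, and
$$\langle|w_j|^2\rangle_R\le CR^{2\sigma}\qquad(R\ge1).\tag{4.1}$$
If $\operatorname{osc}(u_{f_j},Rr_j)\le C\epsilon_jR^\sigma$ for $R\ge1$, comparison of means on dyadic balls gives (4.1) with $\bar u_j=\langle u_{f_j}\rangle_{r_j}$. Summation over annuli gives
$$\int_{|y|>\rho}|w_j|^i|y|^{-n-\tau}dy\le C\rho^{i\sigma-\tau}\qquad(i=1,2,\ \tau>i\sigma,\ \rho\ge1).\tag{4.2}$$

Put $\theta_j=\theta(r_j\cdot)$, $\vartheta_j=\theta_j-\theta_0$, $p_j=p(\theta_j)$ and $K_j=\psi(r_j|z|)K_0$. Then $\vartheta_j\to0$ in $L^2_{\rm loc}$, and $K_j$ satisfies the derivative bounds of $K$ uniformly in $j$. The rescaled conductivity is
$$\ddot\kappa_j(x,y)=k(\theta_0,\theta_j(y))+\vartheta_j(x)p_j(y).\tag{4.3}$$
For $\rho\ge4$ define
$$\mathcal E_j(v,v')=\iint_{B_\rho\times B_\rho}\ddot\kappa_j\,\mathsf dv\,\mathsf dv'K_j,\qquad b_j=\int_{|y|>4}p_j(y)w_j(y)K_j(y)\,dy .$$
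For large $j$ and $v\in H^s$ supported in $B_{\rho/2}$, the state equation becomes
$$\mathcal E_j(w_j,v)=\int(d_j+2\vartheta_jb_j+\mathcal R_j)v,\qquad
|\mathcal R_j|\le o_j+C\big(\rho^{\sigma-2s-1}|x|+\rho^{-2s}|w_j|\big).\tag{4.4}$$
Here $d_j$ is a constant depending on $\rho$, $o_j\to0$ in $L^2(B_\rho)$, and $C$ is independent of $\rho$.

To verify this, note that the rescaled source $r_j^{2s}f_j(r_jx)/\epsilon_j$ is a constant plus $o(1)$ in $L^2_{\rm loc}$. The bonds leaving $B_\rho$ add to it the function
$$2\int_{|y|>\rho}\ddot\kappa_j(x,y)\,(w_j(y)-w_j(x))K_j(x-y)\,dy .$$
In the term containing $w_j(y)$, replace $K_j(x-y)$ by $K_j(y)$, estimate the error by (4.2), and use (4.3). The part of $b_j$ from $4<|y|<\rho$ is bounded, so its product with $\vartheta_j$ can be included in $o_j$.

Choose a smooth cutoff $\zeta$, equal to one on $B_{\rho/4}$ and supported in $B_{\rho/2}$, and put
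$$X_j(v)^2=\iint_{B_\rho\times B_\rho}\zeta(x)^2|\mathsf dv|^2K_j .$$
The symmetric product rule and the bound $|\mathsf d(\zeta^2)|\le C|z|(\zeta(x)+\zeta(y))$ give
$$\Big|\mathcal E_j(v,\zeta^2v')-\iint_{B_\rho\times B_\rho}\zeta(x)^2\ddot\kappa_j\,\mathsf dv\,\mathsf dv'K_j\Big|\le C_\rho X_j(v)\|v'\|_{L^2(B_\rho)}.\tag{4.5}$$
Test (4.4) with $\zeta^2$ to estimate $d_j$, and then with $\zeta^2w_j$. Young's inequality yields
$$X_j(w_j)^2+|d_j|\le C_\rho\big(1+|b_j|\,\|\vartheta_j\|_{L^2(B_\rho)}\big).\tag{4.6}$$

**Proposition 4.1.** *If $b_j$ is bounded, a subsequence of $w_j$ converges strongly in $H^s_{\rm loc}$ to an affine function. This applies to every $\sigma_1$-sequence.*

*Proof.* For $\sigma=\sigma_1$, the boundedness of $b_j$ follows from (4.2).

By (4.6), a subsequence converges weakly in $H^s_{\rm loc}$ and strongly in $L^2_{\rm loc}$ to a function $W$ satisfying (4.1). Take $v=\partial_i\varphi$ with $\varphi\in C_c^\infty$. The constant $d_j$ drops out of (4.4), and in the limit
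$$\Big|\iint_{B_\rho\times B_\rho}\mathsf dW\,\mathsf dv\,K_0\Big|\le C_v(\rho^{\sigma-2s-1}+\rho^{-2s}).$$
Since $|L\partial_i\varphi|\le C_\varphi(1+|x|)^{-n-2s-1}$, letting $\rho\to\infty$ gives $\int WL\partial_i\varphi=0$. The constant $C_\varphi$ is controlled by finitely many Schwartz seminorms, so this identity extends to Schwartz functions. Hence $\widehat W$ is supported at the origin. Thus $W$ is a polynomial, and it is affine because $\sigma<2$.

Next test (4.4) with $\zeta^2(w_j-W)$. By (4.5) and (4.6),
$$\iint_{B_\rho\times B_\rho}\zeta(x)^2\ddot\kappa_j\,\mathsf dw_j\,\mathsf d(w_j-W)K_j\to0 .$$
By weak convergence, the same holds with $\mathsf dW$ in place of $\mathsf dw_j$. Subtraction gives $X_j(w_j-W)\to0$. ∎

**Proposition 4.2.** *At each regular point there is $C$ such that*
$$\operatorname{osc}(u_f,Rr)\le CR^{\sigma_1}\big(\operatorname{osc}(u_f,r)+r^{\sigma_1}\|f\|_{L^2}\big)\qquad(f\in Y,\ r>0,\ R\ge1).$$

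*Proof.* Otherwise there are unit loads $f_j$ and radii $\rho_j$ such that
$$\max_{r\ge\rho_j}r^{-\sigma_1}\operatorname{osc}(u_{f_j},r)\ge j\big(1+\rho_j^{-\sigma_1}\operatorname{osc}(u_{f_j},\rho_j)\big).$$
The maximum is attained at some $r_j$, and $r_j\to0$ because the states are bounded in $L^2$. With $\epsilon_j=\operatorname{osc}(u_{f_j},r_j)$ we obtain a $\sigma_1$-sequence. Along a subsequence, $\rho_j/r_j\to R_0\in[0,1]$ and $w_j\to W$, where $W$ is affine and $\operatorname{osc}(W,R)=R$.

Maximality gives $R\le R^{\sigma_1}$ for all $R>R_0$, so $R_0=1$. But $\operatorname{osc}(w_j,\rho_j/r_j)\le1/j$, a contradiction. ∎

## 5. Flat states and the first order optimality conditions

We call a state *flat* at a point if $\operatorname{osc}(u,r)=O(r^{\sigma_1})$ there.

Let $u=(u^1,\dots,u^N)$ be a vector of states with loads in $Y$, and put $\Phi=\sum_i\Phi_{u^i}$. Throughout this section we assume that, for an open ball $U\subset\Omega$ and a constant $\Lambda$,
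$$\theta=1\ \text{ a.e. on }U\cap\{\Phi>\Lambda\},\qquad\theta=0\ \text{ a.e. on }U\cap\{\Phi<\Lambda\}.\tag{5.1}$$

Consider a vector-valued $\sigma_2$-sequence of rescalings of $u$ at a regular point in $U$. Section 4 applies to each component. Put $\Sigma_j(x)=r_j^{2s}\epsilon_j^{-2}(\Phi(r_jx)-\Lambda)$. On any fixed ball and for large $j$, condition (5.1) gives
$$\vartheta_j\Sigma_j\ge\eta|\Sigma_j|,\qquad\eta=\min\{\theta_0,1-\theta_0\}.\tag{5.2}$$

Expanding the square in the part of $\Phi$ with $|y|>\rho$, we obtain on $B_{\rho/2}$
$$\Sigma_j=\sum_iN_j^i-2b_j\cdot w_j+Q_j+\mathcal R_j',\qquad|\mathcal R'_j|\le C_\rho(1+|w_j|^2).\tag{5.3}$$
Here $N_j^i(x)=\int_{B_\rho}p_j(y)|\mathsf dw_j^i|^2K_j\,dy$, and $Q_j$ is the second order Taylor polynomial at $0$ of
$$x\mapsto\int_{|y|>\rho}p_j(y)|w_j(y)|^2K_j(x-y)\,dy-r_j^{2s}\epsilon_j^{-2}\Lambda .$$
The Taylor remainder is bounded by (4.2), since $2\sigma_2<2s+3$.

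**Proposition 5.1.** *For each $\rho\ge4$, the functions $Q_j-2b_j\cdot w_j$ are bounded in $L^1(B_{\rho/4})$. A subsequence of $w_j$ converges in $L^2_{\rm loc}$ to an affine map.*

*Proof.* Constants in this proof may depend on $\rho$. We have $\Sigma_j=0$ on $B_1\cap r_j^{-1}S$, and the measure of this set tends to $|B_1|$. Estimating $|Q_j|$ there by (5.3) and (4.6), we find that the coefficients of $Q_j$ are $O(1+|b_j|)$. If $b_j$ is bounded, both assertions follow, the second from Proposition 4.1. Passing to subsequences, it remains to treat the case $|b_j|\to\infty$.

Orthogonal transformations of $\mathbb R^N$ preserve $\Phi$ and form a compact group. We may therefore assume $b_j=(|b_j|,0,\dots,0)$. Proposition 4.1 applies to the components $i\ge2$, and for them $\int\zeta^2N_j^i\le C$.

The polynomials $P_j=Q_j/(2|b_j|)$ have bounded coefficients. With $v_j=w_j^1-P_j$, equation (5.3) reads
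$$2|b_j|v_j=N_j^1-\Sigma_j+\mathcal R''_j,\qquad\int\zeta^2|\mathcal R''_j|\le C.\tag{5.4}$$
Write $X=X_j(w_j^1)$ and test the first component of (4.4) with $\zeta^2v_j$. By (4.5) and (5.4),
$$\iint_{B_\rho\times B_\rho}\zeta(x)^2\ddot\kappa_j|\mathsf dw^1_j|^2K_j\le C(1+X)+|d_j|\int\zeta^2|v_j|+\int\zeta^2\vartheta_j(N_j^1-\Sigma_j).$$
Move the last integral to the left. By (4.3), the coefficient $\ddot\kappa_j$ becomes $k(\theta_0,\theta_j(y))\ge\alpha$. Together with (5.2) this gives
$$\alpha X^2+\eta\int\zeta^2|\Sigma_j|\le C(1+X)+|d_j|\int\zeta^2|v_j| .$$
On the other hand, $|d_j|=o(|b_j|)$ by (4.6), and (5.4) gives
$$|b_j|\int\zeta^2|v_j|\le C\Big(1+X^2+\int\zeta^2|\Sigma_j|\Big).$$
We can therefore absorb the term containing $d_j$. Both $X$ and $|b_j|\int\zeta^2|v_j|$ are bounded, which proves the first assertion.

It also follows that $w_j^1$ is precompact in $L^2_{\rm loc}$ and that $v_j\to0$ in $L^1(B_{\rho/4})$. Every limit of $w_j^1$ is thus a polynomial on every ball, and is affine by (4.1). ∎

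**Proposition 5.2.** *Suppose that (5.1) holds and that $u$ is flat at almost every point of $S\cap U$. Then $u$ is a.e. constant on $B_\delta(x)$ for almost every $x\in S\cap U$.*

*Proof.* Write $\sigma=\sigma_2$. We first work at a regular point of flatness in $U$, taken as the origin.

*Step 1: $\operatorname{osc}(u,r)=O(r^\sigma)$.* Otherwise the finite numbers
$$M_j=\sup_{r>0}\frac{\operatorname{osc}(u,r)}{r^\sigma+r^{\sigma_1}/j}$$
tend to infinity. Choose $r_j$ at which the quotient is at least $M_j/2$, and put $\epsilon_j=\operatorname{osc}(u,r_j)$. Then $r_j\to0$, $\epsilon_j\ge r_j^\sigma$ for large $j$, and
$$\operatorname{osc}(u,Rr_j)\le2\epsilon_j\max\{R^{\sigma_1},R^\sigma\}\qquad(R>0).$$
Proposition 5.1 gives an affine limit $W$ with $R=\operatorname{osc}(W,R)\le2R^{\sigma_1}$ for all $R\le1$. This is impossible. Consequently $w=u-u(0)$ satisfies
$$\langle|w|^2\rangle_r^{1/2}\le Cr^\sigma\qquad(r>0).\tag{5.5}$$

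*Step 2: a second order expansion.* Since $\sigma>2s$, the integral $b=\int p(\theta(y))w(y)K(y)\,dy$ converges absolutely, and its part over $B_{4r}$ is $O(r^{\sigma-2s})$. Let $Q^r$ be the second order Taylor polynomial at $0$ of
$$x\mapsto\int_{|y|>4r}p(\theta(y))|w(y)|^2K(x-y)\,dy-\Lambda .$$
Apply Proposition 5.1 with $\rho=4$ to $w(r_j\cdot)/r_j^\sigma$, for an arbitrary sequence $r_j\to0$. Undoing the scaling, we obtain for all small $r$
$$\langle|Q^r-2b\cdot w|\rangle_r\le Cr^{2+\epsilon},\qquad\epsilon=2\sigma-2s-2>0 .$$
Comparison of the polynomials at consecutive dyadic scales shows that $Q^r$ converges to a polynomial $Q$, and that for small $r$
$$\langle|Q-2b\cdot w|\rangle_r\le Cr^{2+\epsilon}.\tag{5.6}$$
By (5.5), $Q(0)=0$ and $\nabla Q(0)=0$. Monotone convergence gives
$$\Delta Q=\int p(\theta(y))\,|w(y)|^2\,\Delta K(y)\,dy.\tag{5.7}$$

*Step 3: $Q=0$ almost everywhere.* Write $b(x)$ and $Q_x$ for the objects constructed at $x$. Let $S_M$ be the set of points at which (5.5) holds with constant $M$, and (5.6) holds with constant $M$ for $r\le1/M$. The sets $S_M$, $M\in\mathbb N$, cover almost all of $S\cap U$.

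Take $x,x'\in S_M$ at a small distance $r$. By (5.5), $|u(x)-u(x')|\le Cr^\sigma$. Split the integrals defining $b(x)$ and $b(x')$ at $|y-x|=2r$. Each inner part is $O(r^{\sigma-2s})$. The outer parts differ by at most
$$Cr^{-2s}|u(x)-u(x')|+Cr\int_{|y-x|>2r}\frac{|u(y)-u(x)|}{|y-x|^{n+2s+1}}\,dy\le Cr^{\sigma-2s}.$$
Thus $(b(x)-b(x'))\cdot(u-u(x'))$ is $O(r^{2+\epsilon})$ in mean on $B_r(x')$. By (5.6), the polynomial $Q_x-Q_{x'}$ differs from a constant by $O(r^{2+\epsilon})$ in mean on this ball. Its gradient at $x'$ therefore satisfies
$$|\nabla^2Q_x\,(x'-x)|\le C|x'-x|^{1+\epsilon}.$$
At each point of outer density one of $S_M$, this forces $\nabla^2Q_x=0$. The conclusion follows from (5.7) and (K). ∎

## 6. Simultaneous improvement and the existence of optimal sets

**Proposition 6.1.** *Let $\theta\in\Theta$ with $|S|>0$, let $Y$ be a finite-dimensional space of admissible loads, and let $T>0$. There are designs $\theta_r\in\Theta$, converging to $\theta$ in $L^1(\Omega)$ as $r\to0$, such that for small $r$ we have $\int_\Omega\theta_r<\int_\Omega\theta$ and*
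$$(f,D_rf)+T\|D_rf\|_{L^2}^2\le0\quad\forall f\in Y,\qquad D_r=\mathcal T_{\theta_r}-\mathcal T_\theta.\tag{6.1}$$

*Proof. Step 1: loads unaffected by the mixture.* For an open ball $U\subset\Omega$ with $|S\cap U|>0$, let $Y_0(U)$ be the subspace of those $f\in Y$ for which $\Phi_{u_f}=0$ a.e. in $U$. Choose $U$ so that its dimension is maximal. We shall change $\theta$ only in $U$, so $D_r$ vanishes on $Y_0(U)$ by (2.3). Since $D_r$ is symmetric, it suffices to prove (6.1) on a complement $Y_1$ of $Y_0(U)$.

No nonzero $f\in Y_1$ has $u_f$ constant on $B_\delta(x)$ for almost every $x\in S\cap U$. Indeed, near a density point $x_0$ of such centres, these overlapping open balls cover $\overline{B_\delta(x_0)}$. Hence $u_f$ is constant on a slightly larger ball. Then $f\in Y_0(U')$ for a small ball $U'\subset U$ about $x_0$, and $Y_0(U')=Y_0(U)$ by maximality.

*Step 2: a first order improvement for flat states.* Let $Z$ be the subspace of loads in $Y_1$ whose states are flat at every regular point of $S\cap U$. As $Y_1$ is finite-dimensional, there are distinct regular points $x_1,\dots,x_J\in U$ such that flatness at these points already characterizes $Z$.

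We claim that some $\tilde\theta\in\Theta$, equal to $\theta$ outside $U$, satisfies
$$\int(\tilde\theta-\theta)<0,\qquad\int(\tilde\theta-\theta)\Phi_{u_f}>0\quad\forall f\in Z\setminus\{0\}.\tag{6.2}$$
The second integral is a quadratic form on $Z$. If the claim fails, separate the convex set of attainable pairs from the open convex cone described by (6.2). This gives $\Lambda\ge0$ and $f^1,\dots,f^N\in Z$, not all of them zero, such that
$$\int(\tilde\theta-\theta)\Big(\sum_i\Phi_{u_{f^i}}-\Lambda\Big)\le0$$
for all such $\tilde\theta$. This implies (5.1). Some $f^i$ is nonzero, since otherwise $\Lambda>0$ and $\theta=0$ in $U$. Proposition 5.2 now contradicts Step 1.

*Step 3: construction of $\theta_r$.* Let $h_r=-\theta$ on $S\cap\bigcup_lB_r(x_l)$, and $h_r=0$ elsewhere. The linear map
$$\mathbf m(h)=\Big(\int h,\ \Big(\int h\,\Phi_{u_f}\Big)_{f\in Y_1}\Big)$$
has finite-dimensional range. Since the $x_l$ are Lebesgue points, $|\mathbf m(h_r)|\le Cr^n$. Put
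$$S^\eta=\{x\in U:\ \eta\le\theta(x)\le1-\eta,\ \ \min_l|x-x_l|\ge\eta\}.$$
As $\eta\downarrow0$, the spaces $\mathbf m(L^\infty(S^\eta))$ increase, and their union is dense in $\mathbf m(L^\infty(S\cap U))$. They therefore equal this space for some $\eta>0$. Hence there are functions $g_r$ vanishing outside $S^\eta$ with
$$\|g_r\|_\infty\le Cr^n,\qquad\mathbf m(h_r+g_r)=0 .$$
Define
$$\theta_r=(1-t_r)(\theta+h_r+g_r)+t_r\tilde\theta,\qquad t_r=r^{n-2s+2\sigma_1}.$$
For small $r$ this belongs to $\Theta$, and $H_r=\theta_r-\theta$ satisfies
$$\mathbf m(H_r)=t_r\,\mathbf m(\tilde\theta-\theta),\qquad\|H_r-h_r\|_\infty\le Cr^n.\tag{6.3}$$
In particular, the volume decreases.

*Step 4: blow-up of the increment.* Suppose that (6.1) fails for radii $r_j\to0$ and unit loads $f_j\to f$ in $Y_1$. We pass to subsequences without relabelling. Put $u_j=u_{f_j}$ and
$$\epsilon_j=r_j^{\sigma_1}+\sum_l\operatorname{osc}_{x_l}(u_j,r_j),\qquad\tau_j^2=r_j^{n-2s}\epsilon_j^2,\qquad\varsigma=\lim_jr_j^{\sigma_1}/\epsilon_j .$$
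Then $t_{r_j}/\tau_j^2\to\varsigma^2$ and $r_j^n=o(\tau_j)$. By Propositions 4.2 and 4.1, the rescalings of $u_j$ at $x_l$, normalized by $\epsilon_j$ and centred by their means, converge strongly in $H^s_{\rm loc}$ to a linear function $e_l\cdot x$.

For $v\in\mathbb U$ put $v^{j,l}(x)=r_j^{(n-2s)/2}v(x_l+r_jx)$, so that $[v^{j,l}]=[v]$. With $\bar p=p(\theta+H_{r_j}/2)$ we claim that, uniformly in $v$,
$$\tau_j^{-1}\iint H_{r_j}(x)\bar p(y)\,\mathsf du_j\,\mathsf dv\,K=\sum_l\mathcal L_{\theta(x_l)}(e_l,v^{j,l})+o(1)[v].\tag{6.4}$$
The contribution of $H_{r_j}-h_{r_j}$ is $O(r_j^n/\tau_j)[v]$. In the remaining part, rescale at each $x_l$. On $B_1\times B_\rho$ the coefficients converge boundedly in measure, and the rescaled states converge strongly. The region $|y|>\rho$ contributes at most $C\rho^{\sigma_1-2s}[v]$, both before and after the limit. This follows by summing over dyadic annuli, using (4.1) and the Sobolev bound $\langle|v^{j,l}|^2\rangle_R\le C[v]^2$ for $R\ge1$. Letting $\rho\to\infty$ proves (6.4).

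By (2.3) and (6.4), the functions $v_j=D_{r_j}f_j/\tau_j$ are bounded in $\mathbb U$. For fixed $v$ we have $v^{j,l}\rightharpoonup0$ in $\dot H^s$. Hence every weak limit $v_\infty$ of $v_j$ satisfies $a_\theta(v_\infty,\cdot)=0$, and so $v_j\to0$ in $L^2$.

Let $V_l$ be the weak limit of $(v_j)^{j,l}$ in $\dot H^s$. Apply weak lower semicontinuity on the disjoint sets $B_{\rho r_j}(x_l)\times B_{\rho r_j}(x_l)$, and let $\rho\to\infty$. This bounds $\liminf a_{\theta_{r_j}}(v_j,v_j)$ from below by the sum over $l$ of the last terms of $\mathcal W_{\theta(x_l)}(e_l,V_l)$.

Finally, replacing $H_{r_j}$ by $h_{r_j}$ in $\iint H_{r_j}(x)H_{r_j}(y)|\mathsf du_j|^2K$ costs $O(r_j^{2n})=o(\tau_j^2)$. The interactions between different balls are nonnegative. Thus
$$\liminf_j\tau_j^{-2}\iint H_{r_j}(x)H_{r_j}(y)|\mathsf du_j|^2K\ge\sum_l\theta(x_l)^2G|e_l|^2 .$$

Combine these facts with the equality case of (2.2), with (6.3), and with Proposition 3.2. We obtain
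$$0\le\limsup_j\frac{(f_j,D_{r_j}f_j)+T\|D_{r_j}f_j\|^2_{L^2}}{\tau_j^2}\le-2\varsigma^2\int(\tilde\theta-\theta)\Phi_{u_f}-\sum_l\gamma(\theta(x_l))|e_l|^2 .$$

If $\varsigma=0$, then some $e_l\ne0$ by the definition of $\epsilon_j$, and the right side is negative. If $\varsigma>0$, Proposition 4.2 gives $\operatorname{osc}_{x_l}(u_j,r)\le Cr^{\sigma_1}$ for all $r\ge r_j$ and all $l$. Then $f\in Z$, and the right side is negative by (6.2). Both cases are contradictory. ∎

We can now prove the main results.

**Theorem 6.2.** *Assume $n\ge3$, (K) and (H). Let $Y$ be a finite-dimensional space of admissible loads, and let $M\in\mathbb N$. For every $\theta\in\Theta$ there is a measurable set $E\subset\Omega$ such that*
$$|E|\le\int_\Omega\theta,\qquad C_E(f)\le C_\theta(f)\quad\forall f\in Y,\qquad\lambda_i(E)\ge\lambda_i(\theta)\quad(i=1,\dots,M).$$
*If $\theta$ is not itself a set, $E$ can be chosen so that the first inequality is strict.*

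*Proof.* Among the designs in $\Theta$ that satisfy the compliance and eigenvalue inequalities, Proposition 2.1 provides one, $\theta^*$, of least volume. It suffices to show that every such minimizer is a set.

Suppose that $\theta^*$ is not. Apply Proposition 6.1 to $\theta^*$, after enlarging $Y$ by the full eigenspaces of $\lambda_1(\theta^*),\dots,\lambda_M(\theta^*)$. The designs $\theta_r$ have smaller volume and no larger compliances on $Y$.

Fix $i\le M$ and put $\nu=1/\lambda_i(\theta^*)$. Let $g>0$ be the gap between $\nu$ and the next smaller eigenvalue of $\mathcal T_{\theta^*}$. Consider $f=f'+f''$, where $f'$ is in the eigenspace of $\nu$ and $f''$ is in the closed span of the eigenspaces below $\nu$. Take $T\ge2/g$, and $r$ so small that $\|D_r\|\le g/2$. Then
$$(f,\mathcal T_{\theta_r}f)-\nu\|f\|^2\le(f',D_rf')+2\|D_rf'\|\,\|f''\|-\tfrac g2\|f''\|^2\le0$$
by (6.1). These $f$ form a subspace of codimension at most $i-1$. The min–max principle gives $\lambda_i(\theta_r)\ge\lambda_i(\theta^*)$. One choice of $T$ and $r$ serves all $i\le M$, which contradicts the minimality of the volume. ∎

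**Theorem 6.3.** *Assume $n\ge3$, (K) and (H). Let $f_1,\dots,f_N$ be admissible, and let $\mathbf C_\theta$ be the matrix with entries $(f_i,\mathcal T_\theta f_l)$. Let $F(\mathbf C,\lambda_1,\dots,\lambda_M,V)$ be lower semicontinuous with values in $(-\infty,+\infty]$. Suppose that $F$ is nondecreasing in $V$, nondecreasing in $\mathbf C$ for the order of quadratic forms, and nonincreasing in each $\lambda_i$. Then*
$$\min_{E\subset\Omega}F\big(\mathbf C_E,\lambda_1(E),\dots,\lambda_M(E),|E|\big)$$
*is attained, and equals the minimum over $\Theta$. If $F$ is also finite and strictly increasing in $V$, then every minimizer in $\Theta$ is a set, and every minimizing sequence is precompact in $L^1(\Omega)$.*

*Proof.* A minimizer in $\Theta$ exists by Proposition 2.1, and Theorem 6.2 replaces it by a set. Under the additional assumptions, the strict volume inequality excludes minimizers that are not sets. Weak$^*$ convergence in $\Theta$ to a characteristic function implies convergence in $L^1(\Omega)$. ∎

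Upper bounds on the volume or the compliances, and lower bounds on the eigenvalues, are included by letting $F=+\infty$ where they are violated. No differentiability of $F$, constraint qualification, or simplicity of eigenvalues is needed.

## 7. Geometric averaging and a problem without optimal sets

We keep (K) but drop (H). In this section $\|h\|_*$ is the $H^{s-1}$ norm, with Fourier weight $(1+|\xi|^2)^{s-1}$.

**Proposition 7.1.** *Let $h$ have bounded support and $|h|\le1$. For $\phi,\phi'\in C^3_b$, $g\in C^2_b$ and $v\in H^s$,*
$$\Big|\iint h(x)h(y)\,\mathsf d\phi\,\mathsf d\phi'K\Big|\le C\|\phi\|_{C^3}\|\phi'\|_{C^3}\|h\|_*^2,$$
$$\Big|\iint h(x)h(y)\,\mathsf d\phi\,\mathsf dv\,K\Big|\le C\|\phi\|_{C^3}\|h\|_*\|v\|_{H^s},$$
$$\Big|\iint h(x)g(y)\,\mathsf d\phi\,\mathsf dv\,K\Big|\le C\|\phi\|_{C^3}\|g\|_{C^2}\|h\|_*\|v\|_{H^s}.$$

*Proof.* Normalize the norms of $\phi,\phi',g$ to one. Split $K=\sum_\rho K_\rho$ over $\rho=2^{-i}\delta$, with $K_\rho$ radial, supported in $|z|\le2\rho$, and $|\nabla^lK_\rho|\le C\rho^{-n-2s-l}$ for $l\le2$. Put $\|\varphi\|_\rho=\|\varphi\|_2+\rho\|\nabla\varphi\|_2$, with dual norm $\|\cdot\|_\rho'$.

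Write $v=v_\rho+v^\rho$, where $v_\rho$ contains the frequencies $|\xi|\le1/\rho$, and let $n_\rho=\rho\|\nabla v_\rho\|_2+\|v^\rho\|_2$. Plancherel's theorem gives
$$\sum_\rho\rho^{2-2s}(\|h\|'_\rho)^2\le C\|h\|_*^2,\qquad\sum_\rho\rho^{-2s}n_\rho^2\le C\|v\|_{H^s}^2.\tag{7.1}$$

The kernel $\mathsf d\phi\,\mathsf d\phi'K_\rho$ is $O(\rho^{2-n-2s})$, and remains so after applying $\rho\nabla_x$, $\rho\nabla_y$, or both. Its quadratic form is therefore at most $C\rho^{2-2s}(\|h\|_\rho')^2$ in absolute value. This proves the first estimate.

Let $J_\rho\varphi(x)=\int\varphi(y)\,\mathsf d\phi\,K_\rho\,dy$. Then $\|J_\rho\varphi\|_\rho\le C\rho^{1-2s}\|\varphi\|_2$. By antisymmetry, $\|J_\rho h\|_2\le C\rho^{1-2s}\|h\|_\rho'$. For $\varphi\in\{h,g\}$,
$$\int\varphi(y)\,\mathsf d\phi\,\mathsf dv\,K_\rho\,dy=\int\varphi(y)\,\mathsf d\phi\,\mathsf dv_\rho\,K_\rho\,dy-J_\rho(\varphi v^\rho)+v^\rho J_\rho\varphi .$$
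The first two terms have $\|\cdot\|_\rho$ norm at most $C\rho^{1-2s}n_\rho$. Their pairing with $h$ is thus at most $C\rho^{1-2s}n_\rho\|h\|'_\rho$. If $\varphi=h$, the third term obeys the same bound, because $|h|\le1$. These contributions are summed by (7.1).

If $\varphi=g$, the evenness of $K_\rho$ gives $\|J_\rho g\|_{C^1}\le C\rho^{2-2s}$. The third term then contributes at most $C\rho^{2-2s}\|h\|_*\|v\|_{H^{1-s}}$. This is summable, and $1-s<s$. ∎

**Theorem 7.2.** *Let $n=3$, assume (K), and suppose that $\overline{B_{3\delta}}\subset\Omega$. Let $\sqrt{\alpha\beta}\le\mu\le(\alpha+\beta)/2$, with $\beta/\alpha$ sufficiently close to one. Then there are $\theta\in\Theta$ and loads $f_1,\dots,f_4\in C^2(\overline\Omega)$ such that the continuous monotone cost*
$$\max\Big\{|E|-\int_\Omega\theta,\ \ \max_{i\le4}\big(C_E(f_i)-C_\theta(f_i)\big)\Big\}\tag{7.2}$$
*has infimum zero over sets, and the infimum is not attained.*

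*Proof.* Take $\alpha=1$ and put $p_1=\beta-\mu$. Since $p_1^2-c\beta=\mu^2-\alpha\beta$, we have $0\le c\le p_1^2$.

Let $m_K(\xi)=\int(1-\cos\xi\cdot z)K\,dz$. As $|\xi|\to\infty$, the functions $m_K$, $\nabla m_K$ and $\Delta m_K$ are asymptotic to $m$, $\nabla m$ and $\Delta m$. This follows by scaling and dominated convergence, after one integration by parts for $\Delta m_K$.

Fix $r<\delta/2$ and a nonzero $g\in C_c^\infty(B_r)$ with $0\le g\le1$. Fix also $\zeta\in C_c^\infty(B_{3\delta})$ equal to one on $B_{2\delta}$. We shall take $\theta=1-tg$ with small $t>0$.

*Step 1: three states with $\Phi$ constant on $B_r$.* Let $\mathcal A^a$ be the algebra of real functions with $\int(1+|\xi|)^a|\hat v|<\infty$. The bilinear operator $\Gamma(v,v')=\int\mathsf dv\,\mathsf dv'K\,dy$ has symbol $m_K(\xi)+m_K(\xi')-m_K(\xi+\xi')$. For $|\xi'|\le|\xi|$ this is $O(|\xi'||\xi|^{2s-1})$. Hence $\Gamma$ is bounded from $\mathcal A^{2+2s}\times\mathcal A^{2+2s}$ to $\mathcal A^3$.

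For $u=\zeta\,(x+v)$ with $v\in(\mathcal A^{2+2s})^3$ we have
$$\Phi=\sum_{i=1}^3\Big(p_1\Gamma(u^i,u^i)-ct\big[\Gamma(u^i,gu^i)-u^i\Gamma(u^i,g)\big]\Big).$$
Thus $(t,v)\mapsto\Phi|_{B_r}$ is a smooth map into the restriction space $\mathcal A^3|_{B_r}$. At $(0,0)$ its value is a constant $\Lambda>0$. Its derivative in $v$ there is the multiplier $2ip_1\nabla m_K\cdot$, followed by restriction.

This derivative is surjective. High frequencies can be solved for by division, and the restriction of the low-frequency remainder is a compact operator. The range is therefore closed and of finite codimension. A functional annihilating the range is a compactly supported distribution whose Fourier transform vanishes for large $|\xi|$, so it is zero.

By Graves' theorem [Gra50], a $C^1$ map between Banach spaces is open at any point where its derivative is surjective. Applied to $(t,v)\mapsto(t,\Phi|_{B_r})$, it gives, for small $t$, a vector $u$ with $\Phi=\Lambda$ on $B_r$. Moreover, $u\to\zeta x$ in $\mathcal A^{2+2s}\subset C_b^3$ as $t\to0$. The components $u^i$ are the states of the loads
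$$f_i=2\,\mathrm{p.v.}\int\ddot\kappa_\theta\,\mathsf du^iK\,dy\in\mathcal A^2,\qquad i=1,2,3.$$

*Step 2: the fourth load.* Choose $u^4\in C_c^\infty(\Omega)$ that vanishes on $B_{r+\delta}$ and is nonconstant on $B_\delta(x)$ for each $x\in\Omega\setminus\overline{B_r}$. For example, take a smooth radial function that vanishes on $B_{r+\delta}$ and increases strictly outside, and cut it off close to $\partial\Omega$. Let $f_4$ be its load for the design $1$. Then $u^4$ is also the state of $f_4$ for $\theta$, and (2.1) gives
$$C_E(f_4)-C_\theta(f_4)\ge\iint(\beta-\ddot\kappa_E)|\mathsf du^4|^2K .$$
Suppose that (7.2) is nonpositive for a set $E$. It follows that $E\supset\Omega\setminus B_r$ up to a null set. The difference $h$ between the designs $E$ and $\theta$ is then nonzero, vanishes outside $B_r$, and satisfies $\int h\le0$.

*Step 3: the first three compliances.* Put $V=2sp_1\nabla(1-\Delta)^{-1}h$ and $v=\zeta V$, so that $\|v\|_{H^s}\le Cp_1\|h\|_*$. Sum (2.2) over the three components, noting that $\bar p=p_1+c(h/2-tg)$ and $-2\Lambda\int h\ge0$. Proposition 7.1 gives
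$$\begin{aligned}\sum_{i=1}^3\big(C_E(f_i)-C_\theta(f_i)\big)\ge{}&-c\iint h(x)h(y)|z|^2K-4p_1\iint h(x)\,z\cdot\mathsf dV\,K\\&-\beta\iint|\mathsf dv|^2K-\big(Cp_1^3+o_t(1)\big)\|h\|_*^2 .\end{aligned}$$
Here $C$ is independent of $r$ and of $\beta\le2$. The term $o_t(1)$ tends to zero with $t$, uniformly in $h$, when the other parameters are fixed.

A cutoff function for $B_r$ can be chosen with $H^{1-s}$ norm tending to zero as $r\to0$. Hence $|\int h\varphi|\le o_r(1)\|h\|_*\|\varphi\|_{C^1(B_\delta)}$. It follows that bounded frequencies of $h$ are negligible as $r\to0$. By the decay of the Bessel kernel, it also follows that $\|V-v\|_{H^s}\le o_r(1)p_1\|h\|_*$.

By the asymptotics of $m_K$, the three double integrals above therefore equal $A\|h\|_*^2(1+o_r(1))$ times
$$2s(1+2s),\qquad-4s^2p_1,\qquad8s^2p_1^2,$$
respectively. The sum of the compliance increments is thus at least
$$Ap_1^2\|h\|_*^2\Big[2s(2s-1)-C(\beta-1)-o_r(1)-o_t(1)\Big].$$
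Choose $r$ and $\beta-1$ small, and then $t$ small. The bracket is positive, a contradiction.

Hence (7.2) is positive for every set. Its infimum is zero by Proposition 2.1. ∎

We close with the limits of these results. For $n=2$ the constant $\varkappa$ of Proposition 3.1 exceeds one, and our proof does not decide the planar case with harmonic averaging. We make no claim for $s\le1/2$, for non-monotone costs, or about the regularity of the optimal sets. Theorem 7.2 shows that some restriction on the averaging rule is necessary, but we do not claim that (H) is the weakest one.
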